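# How Much Can a Corrector Correct? Optimal Wasserstein-to-TV Conversion, Sequential and Parallel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictor-corrector samplers use a short run of Langevin dynamics to turn a Wasserstein guarantee into a total variation (TV) guarantee. For a general target with $L$-Lipschitz score, known analyses reach TV error $\varepsilon$ only from Wasserstein error $W\lesssim \varepsilon/\sqrt L$. We determine what happens for larger $W$. Without log-concavity or isoperimetry, it suffices to repeat the corrector
$$1+\frac{e^{O(LW^2/\varepsilon)}-1}{\varepsilon}$$
times. Thus a long corrector *squares* the error it is given. In high dimension every algorithm needs this many queries, up to the constant in the exponent, and our requirement on the score error is optimal in the same sense. When $LW^2\le\varepsilon$, we also determine the number of parallel rounds up to logarithmic factors.

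The same argument applies to arbitrary distributions on $\{0,1\}^d$, where it turns any sampler with Wasserstein error $o(d)$ into a TV sampler at cost $2^{o(d)}$.

## 1 Introduction

Many samplers are easiest to analyze by coupling, which bounds the Wasserstein distance between the output law $p$ and the target $q$. To obtain a TV bound, one appends a *corrector*, a short run of Langevin dynamics for $q$. Suppose $\nabla\ln q$ is $L$-Lipschitz and $W_2(p,q)\le W$. By [CCL+23], underdamped Langevin dynamics run for time $T\lesssim1/\sqrt L$ has TV error
$$O\Big(\frac{W}{L^{1/4}T^{3/2}}\Big),\tag{1}$$
plus terms for discretization and score estimation.

Gupta, Cai and Chen [GCC24] observed that corrector time can be exchanged for predictor accuracy. Their randomized midpoint predictor has accuracy to spare, so they *shorten* the corrector. This yields their $\widetilde O(d^{5/12})$ bounds for diffusion and log-concave sampling.

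We ask about the opposite exchange. *If the predictor is not accurate enough, can a longer corrector make up for it?*

The bound (1) stops improving at $\sqrt L\,W$. It is natural to expect that further progress requires a mixing assumption, because nearby trajectories can separate exponentially and the dynamics may never move between modes. We show that no such assumption is needed. The answer is governed by the quantity
$$\mathsf N_c:=1+\frac{\exp(c\,LW^2/\varepsilon)-1}{\varepsilon}.$$

**Theorem 1.1** (Informal, see Theorem A.3 and Corollary A.4). *Suppose $\nabla\ln q$ is $L$-Lipschitz, and we have an $L$-Lipschitz estimate of it with $L^2$ error $O\big(\varepsilon\sqrt{L/\mathsf N_{O(1)}}\big)$. Starting from one sample of $p$, $\mathsf N_{O(1)}$ repetitions of the corrector give a sample within TV distance $\varepsilon$ of $q$. For the exact dynamics, the TV error after $n$ repetitions is*
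$$O\Big(\frac{\sqrt L\,W}{\sqrt n}+\frac{LW^2}{\log(2+nLW^2)}\Big).$$

The rate does not involve the dimension or any property of $q$ other than $L$. With exact scores, a variant uses $\mathsf N_{O(1)}\cdot(d/\varepsilon)^{o(1)}$ queries in total (Corollary A.6). Our second result shows that no other use of the samples and the score does substantially better.

**Theorem 1.2** (Informal, see Theorems B.3 and B.4). *Let $\sqrt L\,W\gg\varepsilon$ and $d\gg LW^2/\varepsilon+\log^3(1/\varepsilon)$. Any algorithm that achieves TV error $\varepsilon$ needs $\mathsf N_{\Omega(1)}$ samples from $p$ or exact queries to $q$. If the score error may be as large as $\varepsilon\sqrt{L/\mathsf N_{\Omega(1)}}$, no number of samples and queries suffices.*

Together these results give three regimes.

| Wasserstein error | Cost of correction |
|---|---|
| $LW^2\lesssim\varepsilon^2$ | one corrector step [CCL+23] |
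| $\varepsilon^2\lesssim LW^2\lesssim\varepsilon$ | $\Theta(LW^2/\varepsilon^2)$ steps |
| $\varepsilon\lesssim LW^2\lesssim\varepsilon d$ | $\varepsilon^{-1}\exp(\Theta(LW^2/\varepsilon))$ steps |

In particular, for small $\varepsilon\ge1/\mathrm{poly}(d)$, conversion with polynomially many queries is possible **if and only if $LW^2=O(\varepsilon\log d)$**. The previously known sufficient condition was $LW^2=O(\varepsilon^2)$.

The short corrector can be run in logarithmically many parallel rounds [ACV24, GCC24]. The additional accuracy of the long corrector cannot be obtained in this way.

**Theorem 1.3** (Informal, see Theorems C.1 and C.2). *Let $LW^2\le\varepsilon$ and $d\gg\log(1/\varepsilon)$. With polynomially many samples and processors, $\widetilde\Theta(1+LW^2/\varepsilon^2)$ rounds are necessary and sufficient.*

Finally, if each step may search a neighborhood exhaustively, our argument needs no smoothness.

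**Theorem 1.4** (Informal, see Theorem D.1). *Let $q$ be any distribution on $\{0,1\}^d$, given by unnormalized weights. From one sample of $q$ in which an adversary has changed at most $r$ bits, one can sample within TV distance $\varepsilon$ of $q$ using $(ed/r)^{O(r)}\mathrm{poly}(1/\varepsilon)$ weight evaluations. Moreover, any sampler with Hamming–Wasserstein error $o(d)$ yields one with TV error $o(1)$ using $2^{o(d)}$ evaluations.*

Wasserstein error $o(d)$ is the type of guarantee proved for diffusion-based sampling of spin glasses in [EMS22].

### 1.1 Related work

Correctors for diffusion models go back to [SSK+21], and we use the version analyzed in [CCL+23, GCC24]. The bound (1) comes from a reverse transport inequality. For such inequalities and the dual Harnack inequalities, see [Wan97, BGL01, GW12, AC23]. Under smoothness alone, their constants do not tend to zero with time. Recent long-time versions for nonconvex potentials [LW25, HN26] assume convexity or dissipativity at infinity.

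Several other guarantees avoid isoperimetry. Fisher information bounds [BCE+22] do not control TV. Data-based initialization [KV24] assumes a mixture of well-behaved components. Annealed Langevin dynamics has an error bound resembling our first term [GTC25], but it needs the scores of a whole path of distributions from $p$ to $q$. We use only the score of $q$. That score errors can ruin long runs of Langevin dynamics is shown in [CCSW26].

The closest lower bound is due to He and Zhang [HZ25], following [LRG18]. They show that sampling a smooth target with second moment $M$ takes $(LM/(d\varepsilon))^{\Theta(d)}$ queries. This is our problem with $p=\delta_0$, where necessarily $LW^2\ge d$. Theorem D.2 extends their upper bound to every $p$. Parallel lower bounds for diffusion sampling, with scores at all noise levels, appear in [KW26].

**Borrowed tools.** We use coupling by change of measure [ATW06, GW12], the proximal sampler [LST21], Picard iteration [SL19, ACV24], and the comparison of $W_2$ with the $H^{-1}$ norm [Pey18]. The spectral estimate in Lemma A.1 is classical. Our parallel lower bound uses the fact that a randomly labeled graph looks like a tree to an algorithm exploring it, as in [CCD+03].

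## 2 Preliminaries

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. The notation $\widetilde\Theta$ hides factors polylogarithmic in $d/\varepsilon$. For a Markov kernel $K$, $K_x$ is the law of one step from $x$. The Hellinger distance is defined by $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. It satisfies
$$\mathsf{TV}\le H,\qquad H^2\le\mathsf{KL},\qquad H^2\le2\,\mathsf{TV}.$$

### 2.1 Assumptions

The target is $q\propto e^{-V}$ on $\mathbb R^d$, with score $s=-\nabla V$.

**Assumption 2.1** (Lipschitz score). *$s$ is $L$-Lipschitz.*

**Assumption 2.2** (Score estimate). *$\hat s$ is $L$-Lipschitz and $\mathbb E_q\|\hat s-s\|^2\le\varepsilon_{\rm sc}^2$.*

**Assumption 2.3** (Wasserstein error). *$W_2(p,q)\le W$, where $W>0$.*

We use the scale-free parameters
$$a=\sqrt L\,W,\qquad b=\varepsilon_{\rm sc}/\sqrt L,\qquad\lambda=a^2/\varepsilon,$$
so that $\mathsf N_c=1+(e^{c\lambda}-1)/\varepsilon$. Rescaling space changes $L$ and preserves $a$ and $b$. We may therefore take $L=1$ in upper bounds, and any convenient $L$ in lower bounds. For $L=1$, integration by parts gives $\mathbb E_q\|s\|^2\le d$.

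### 2.2 The corrector

Let $1/h$ be an integer and put $t^-=h\lfloor t/h\rfloor$. One *corrector step* from $x_0$ draws $v_0\sim\mathcal N(0,I)$, runs
$$dx_t=v_t\,dt,\qquad dv_t=\big(\hat s(x_{t^-})-v_t\big)\,dt+\sqrt2\,dB_t\tag{2}$$
until time $1$, and returns $x_1$. This uses $1/h$ score evaluations. In the original units it is the corrector of [CCL+23, GCC24] with $T=1/\sqrt L$.

We write $\hat K$ for its kernel. We write $K$ for the exact kernel, in which $s(x_t)$ replaces $\hat s(x_{t^-})$.

### 2.3 Query model

An algorithm of *cost* $N\ge1$ knows the numerical parameters and receives $N$ independent samples from $p$. It makes at most $N$ adaptive queries $x\mapsto(V(x),\nabla V(x))$. It uses $R$ *rounds* if the queries form $R$ batches, each chosen before any of its answers is seen. It is *$\varepsilon$-accurate* if its output law is within TV distance $\varepsilon$ of $q$ whenever Assumptions 2.1 and 2.3 hold. All our upper bounds use a single sample.

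## 3 Technical overview

### 3.1 Sequential algorithm

> **Algorithm 1: RepeatedCorrector**
>
> **Input parameters:** Sample $\hat x_0\sim p$, number of repetitions $n$, step size $h$, score estimate $\hat s$.
>
> 1. For $i=1,\dots,n$: obtain $\hat x_i$ by one corrector step from $\hat x_{i-1}$, with a fresh velocity.
> 2. Return $\hat x_n$.

### 3.2 Lengthening the corrector

Fix a test function $|f|\le\frac12$ and a coupling $(X,Y)$ of $p$ and $q$. We must compare $K^nf(X)$ with $K^nf(Y)$. Following two trajectories for $n$ steps would lose a factor $e^{O(n)}$, so we compare them for one step only. This gives
$$\chi^2(K_x\,\|\,K_y)\le e^{3\|x-y\|^2}-1.$$

The other $n-1$ steps are spent on the test function. Refreshing the velocity makes $K$ reversible, and so $g=K^{n-1}f$ satisfies
$$\mathbb E_{y\sim q}\operatorname{Var}_{K_y}(g)\le\frac1{4n}.$$
This needs no spectral gap: a component of $f$ that survives $n$ steps must change very little in one step.

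Cauchy–Schwarz now gives $|Kg(x)-Kg(y)|^2\le\chi^2(K_x\|K_y)\operatorname{Var}_{K_y}(g)$. The variance is measured only at the stationary endpoint $y$, so $p$ may be singular. We discard the pairs with $\|X-Y\|^2>a^2/\varepsilon$, which have probability at most $\varepsilon$. Balancing the remaining terms produces $\mathsf N_3$.

### 3.3 A matching obstruction

The hard instance is a double well in which $p$ has the wrong well weights by $\beta\asymp\varepsilon$. If the bottleneck has mass roughly $m$, moving the excess through it has squared transport cost roughly $\beta\log(1+\beta/m)$. Equating this with $a^2$ suggests $1/m\approx\mathsf N_{\Theta(1)}$.

We point the second well in a random direction, so that finding it takes about $1/m$ queries. A sample from that well could reveal the direction. We therefore use many independent copies, each with its own direction and its own sign of the excess. The same double well also limits the score accuracy, because reweighting the wells changes the score only in the bottleneck.

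### 3.4 Parallel algorithm and lower bound

Picard iteration over the whole run simulates Algorithm 1 in $O(n+\log(d/\varepsilon))$ rounds. The double well gives no matching lower bound, since parallel search finds its bottleneck at once.

Instead we place $q$ along a random graph with $\ell$ layers arranged in a cycle, and let $p$ favor some layers. Queries do not reveal which neighbors lie above and which lie below. After $R$ rounds the algorithm has moved only about $\sqrt R$ layers from one of its samples. It therefore needs $R\gtrsim\ell^2$ rounds to remove the bias.

### 3.5 Correctors with large steps

The argument of Section 3.2 uses only reversibility and a one-step $\chi^2$ bound. Both hold for every target if a step adds noise and then resamples from the posterior. Implementing this step by local enumeration gives Theorem 1.4.

## 4 Discussion and Future Work

We have determined the cost of converting Wasserstein error to TV error for smooth targets, up to the constant in the exponent and a subpolynomial cost per step. A predictor needs error only of order $\sqrt{\varepsilon/L}$, provided that the corrector has enough time and a sufficiently accurate score.

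Our results concern access to the score of the target alone. They are most relevant when a generator has fixed accuracy and the energy is known. We do not claim a faster end-to-end sampler when accurate scores are available at all noise levels. For that setting, see [CCDR26].

We leave open the sharp constant in the exponent. We also do not know whether the regime $LW^2\gg\varepsilon$ can be handled in $\mathrm{poly}(LW^2/\varepsilon^2)$ rounds using $\mathsf N_{O(1)}\cdot\mathrm{poly}(d/\varepsilon)$ processors.

---

**Roadmap.** Appendices A, B, C and D prove Theorems 1.1, 1.2, 1.3 and 1.4, respectively. Appendix E collects Gaussian estimates.

## A Sequential algorithm

### A.1 A bound for reversible chains

In this subsection the state space and the kernels are arbitrary.

**Lemma A.1.** *Let $K$ be reversible with respect to $q$, let $\hat K$ be any Markov kernel, and let $n\ge1$. Let $P_y$ and $\hat P_y$ be the laws of their first $n$ steps from $y$. Put $\eta^2=\mathbb E_{y\sim q}H^2(P_y,\hat P_y)$. Then*
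$$\eta^2\le n\cdot\min\big\{\mathbb E_q\mathsf{KL}(K_y\|\hat K_y),\ 2\,\mathbb E_q\mathsf{TV}(K_y,\hat K_y)\big\}.\tag{3}$$
*For every coupling $(X,Y)$ of $p$ and $q$ and every event $G$,*
$$\mathsf{TV}(p\hat K^n,q)\le\eta+\mathbb P(G^c)+\Big(\frac1{2\sqrt n}+2\eta\Big)\sqrt{\mathbb E\big[\chi^2(\hat K_X\|\hat K_Y)\mathbf 1_G\big]}.\tag{4}$$
*In particular, $\mathsf{TV}(p\hat K^n,q)\le5\varepsilon$ whenever*
$$\mathbb P(G^c)\le\varepsilon,\qquad\mathbb E\big[\chi^2(\hat K_X\|\hat K_Y)\mathbf 1_G\big]\le\varepsilon^2n,\qquad\eta^2\le\min\{\varepsilon^2,1/n\}.\tag{5}$$

*Proof.* The $K$-chain started from $q$ is stationary. The chain rule for KL gives the first bound in (3), and coupling the chains step by step gives the second.

Fix $f$ with $|f|\le\frac12$. Put $g=\hat K^{n-1}f$, $g_0=K^{n-1}f$ and $c_y=Kg_0(y)$. Since $|g(y)-g_0(y)|\le H(P_y,\hat P_y)$, we have $\|g-g_0\|_{L^2(q)}\le\eta$.

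The operator $K$ is a self-adjoint contraction on $L^2(q)$, and $u^{n-1}(1-u)\le1/n$ on $[0,1]$. Hence
$$\mathbb E_q\operatorname{Var}_{K_y}(g_0)=\|g_0\|^2_{L^2(q)}-\|Kg_0\|^2_{L^2(q)}=\langle f,K^{2n-2}(I-K^2)f\rangle\le\frac1{4n}.$$

Let $\Sigma(y)=\|g-c_y\|_{L^2(\hat K_y)}$. Since $|g-c_y|\le1$, the triangle inequality in $L^2$ gives
$$\Sigma(y)\le\|g-c_y\|_{L^2(K_y)}+H(K_y,\hat K_y)\le\sqrt{\operatorname{Var}_{K_y}(g_0)}+\|g-g_0\|_{L^2(K_y)}+H(K_y,\hat K_y).$$
Taking $L^2(q)$ norms and using $qK=q$, we obtain $\|\Sigma\|_{L^2(q)}\le\frac1{2\sqrt n}+2\eta$.

Whenever $\chi^2(\hat K_x\|\hat K_y)$ is finite,
$$|\hat K^nf(x)-\hat K^nf(y)|=\Big|\int(g-c_y)\Big(\frac{d\hat K_x}{d\hat K_y}-1\Big)d\hat K_y\Big|\le\Sigma(y)\sqrt{\chi^2(\hat K_x\|\hat K_y)}.$$
Apply this to $(X,Y)$ on $G$ and use Cauchy–Schwarz. On $G^c$ the left side is at most $1$. This bounds $|p\hat K^nf-q\hat K^nf|$ by the last two terms of (4).

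Finally, $|q\hat K^nf-qf|=|q\hat K^nf-qK^nf|\le\eta$. Taking the supremum over $f$ proves (4). Under (5), its right side is at most $\varepsilon+\varepsilon+\frac52\varepsilon$. ∎

### A.2 Corrector step

**Lemma A.2.** *Under Assumptions 2.1 and 2.2 with $L=1$, the kernels of Section 2.2 satisfy:*

1. *$K$ is reversible with respect to $q$.*
2. *$\chi^2(\hat K_x\|\hat K_y)\le e^{3\|x-y\|^2}-1$ for all $x,y$, and the same holds for $K$.*
3. *$\mathbb E_q\mathsf{KL}(K_y\|\hat K_y)\le\frac12(b^2+dh^2)$.*

*Proof.* (1) The exact dynamics has stationary law $q\otimes\mathcal N(0,I)$, and it is reversible up to the sign of the velocity. That is, at stationarity $(x_t,v_t)_{t\le1}$ and $(x_{1-t},-v_{1-t})_{t\le1}$ have the same law. So $(x_0,x_1)$ is exchangeable.

(2) Let $(y_t,v_t)$ solve (2) from $y$, and put $\Delta=x-y$. Define
$$\tilde x_t=y_t+(1-t)\Delta,\qquad\tilde v_t=v_t-\Delta.$$
Then $\tilde x_0=x$, $\tilde x_1=y_1$ and $d\tilde x_t=\tilde v_t\,dt$. Also
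$$d\tilde v_t=\big(\hat s(\tilde x_{t^-})-\tilde v_t+u_t\big)dt+\sqrt2\,dB_t,\qquad u_t=\hat s(y_{t^-})-\hat s(\tilde x_{t^-})-\Delta,$$
and $\|u_t\|\le2\|\Delta\|$. Reweight the probability measure by
$$M=\exp\Big(\langle\Delta,v_0\rangle-\tfrac12\|\Delta\|^2-\tfrac1{\sqrt2}\int_0^1\langle u_t,dB_t\rangle-\tfrac14\int_0^1\|u_t\|^2dt\Big).$$
By Girsanov's theorem, under the new measure $\tilde v_0$ is standard Gaussian and $(\tilde x,\tilde v)$ solves (2). Thus $y_1$ has law $\hat K_y$ before reweighting and law $\hat K_x$ after it. Since $\frac12\int_0^1\|u_t\|^2dt\le2\|\Delta\|^2$, data processing gives
$$1+\chi^2(\hat K_x\|\hat K_y)\le\mathbb EM^2\le e^{\|\Delta\|^2+2\|\Delta\|^2}.$$
The proof for $K$ is identical.

(3) Along the exact stationary process, $\mathbb E\|x_t-x_{t^-}\|^2\le dh^2$. Both drifts have linear growth, so Girsanov's theorem applies. It bounds the averaged divergence by
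$$\tfrac14\int_0^1\mathbb E\|s(x_t)-\hat s(x_{t^-})\|^2dt\le\tfrac12(dh^2+b^2).\qquad∎$$

### A.3 End-to-end analysis

For $0<\varepsilon\le1$, the definition of $\mathsf N_c$ gives
$$\mathsf N_3\le e^{3\lambda}/\varepsilon,\qquad e^{3\lambda}\mathsf N_3\le\mathsf N_6.\tag{6}$$

**Theorem A.3** (Convergence of the repeated corrector). *Suppose Assumptions 2.1–2.3 hold and $0<\varepsilon\le1$. If $n=\lfloor\mathsf N_3\rfloor$ and $\max\{b^2,dh^2\}\le\varepsilon^2/\mathsf N_6$, then the output of Algorithm 1 is within TV distance $5\varepsilon$ of $q$. With the largest admissible $h$, the algorithm uses $O(\mathsf N_6^{3/2}\sqrt d/\varepsilon)$ score evaluations.*

*Proof.* We verify (5). Take an optimal coupling and let $G=\{\|X-Y\|^2\le\lambda\}$. Markov's inequality gives $\mathbb P(G^c)\le\varepsilon$.

By convexity, $e^{3u}-1\le u(e^{3\lambda}-1)/\lambda$ on $[0,\lambda]$. Lemma A.2 then gives
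$$\mathbb E\big[\chi^2(\hat K_X\|\hat K_Y)\mathbf 1_G\big]\le\varepsilon(e^{3\lambda}-1)\le\varepsilon^2n.$$
Finally, (3), Lemma A.2 and (6) give
$$\eta^2\le n\varepsilon^2/\mathsf N_6\le\varepsilon^2e^{-3\lambda}\le\min\{\varepsilon^2,1/n\}.$$
The number of evaluations is $n/h$. ∎

**Corollary A.4** (Exact dynamics). *Under Assumptions 2.1 and 2.3, for every $n\ge1$,*
$$\mathsf{TV}(pK^n,q)\lesssim\frac a{\sqrt n}+\frac{a^2}{\log(2+na^2)},\qquad\mathsf{TV}(pK^n,q)\le\sqrt{\frac{e^{3LW_\infty(p,q)^2}-1}{4n}}.$$

*Proof.* Apply (4) with $\hat K=K$, so that $\eta=0$. A $W_\infty$-optimal coupling gives the second bound. For the first, the event $G=\{\|X-Y\|^2\le z\}$ gives
$$\mathsf{TV}(pK^n,q)\le\frac{a^2}z+\frac a{2\sqrt n}\sqrt{\frac{e^{3z}-1}z}.$$
Choose $z=\frac16\ln(2+na^2)$. If $na^2\le2$, the last term is $O(a/\sqrt n)$. Otherwise it is $O(a^2(na^2)^{-1/4})=O(a^2/z)$. ∎

### A.4 Fewer queries with exact scores

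Let $Q$ be a noise kernel. A *resampling step* from $x$ draws $z\sim Q_x$, and then draws from the posterior of $Y\sim q$ given the observation $z\sim Q_Y$. Its kernel $K$ is reversible with respect to $q$. For Gaussian $Q$, this is the proximal sampler [LST21].

Suppose $\hat K$ replaces the posterior by an approximation depending only on $z$, with average TV error at most $\kappa$ for $z\sim qQ$. Data processing and (3) give
$$\chi^2(\hat K_x\|\hat K_y)\le\chi^2(Q_x\|Q_y),\qquad\eta^2\le2n\kappa.\tag{7}$$

The following result builds on [Ope26]. We use it only for Corollary A.6.

**Theorem A.5** (Special case of [GYH+26, Theorem 1]). *Let $d\ge2$ and let $U\in C^2(\mathbb R^d)$ satisfy $2I\preceq\nabla^2U\preceq4I$. For every $\tau>0$, $0<\delta<1/4$ and given point $z$, one can sample within TV distance $\delta$ of the density proportional to $e^{-U}$ using $O_\tau\big((d+\delta^{-1}+\|\nabla U(z)\|^2)^\tau\big)$ gradient queries.*

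**Corollary A.6.** *Suppose Assumptions 2.1 and 2.3 hold, $d\ge2$, $V\in C^2$ and $0<\varepsilon\le1$. For every fixed $\tau>0$, TV error $5\varepsilon$ is achievable with $O_\tau(\mathsf N_6\,(d/\varepsilon)^\tau)$ exact gradient queries.*

*Proof.* Take $Q_x=\mathcal N(x,I/3)$, for which $\chi^2(Q_x\|Q_y)=e^{3\|x-y\|^2}-1$. Let $n=\lfloor\mathsf N_3\rfloor$ and $\delta=\varepsilon^2/(8n^2)$.

The posterior potential $V(x)+\frac32\|x-z\|^2$ has Hessian between $2I$ and $4I$, and its gradient at $z$ is $-s(z)$. Apply Theorem A.5 if $\|s(z)\|^2\le3d/\delta$, and return $z$ otherwise. Since $\mathbb E_{qQ}\|s\|^2\le3d$, we may take $\kappa=2\delta$.

Then (7) gives $\eta^2\le\varepsilon^2/n$, and the rest of (5) holds as in Theorem A.3. The cost is $O_\tau(n(dn^2/\varepsilon^2)^\tau)$. For $\tau\le\frac12$, (6) bounds this by $O_\tau(\mathsf N_6(d/\varepsilon)^{4\tau})$. Rename $\tau$ to finish. ∎

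## B Sequential lower bounds

Let $\varphi$ and $\bar\Phi$ denote the standard Gaussian density and upper tail.

### B.1 A double well

Given $k,\rho_0\ge1$, define
$$\mu=\bar\Phi(\rho_0),\quad m=\mu e^{-k^2/4},\quad\rho=\sqrt{\rho_0^2+k^2},\quad\sigma=\rho/k,\quad r=k+\rho\sigma.$$
Let $\nu=e^{-U}/Z$ be the density on $\mathbb R$ with
$$U(t)=\begin{cases}(\rho^2+k^2-t^2)/2,&|t|\le k,\\(|t|-r)^2/(2\sigma^2),&|t|\ge k.\end{cases}$$
The values and slopes agree at $\pm k$, so $U'$ is $1$-Lipschitz. Also $\sigma\sqrt{2\pi}\le Z\lesssim\sigma$, and $\nu$ is increasing on $[0,r]$.

Fix a smooth, odd, nondecreasing function $\zeta$ with $\zeta=1$ on $[1,\infty)$. Define the reweighted densities $\nu_{\pm\beta}=(1\pm\beta\zeta)\nu$.

**Lemma B.1.** *We have $\nu([-k,k])\lesssim m$ and $\nu([-1,1])\le\frac12$. For $0<\beta\le\mu$, we have $W_2^2(\nu,\nu_{\pm\beta})\lesssim\beta k^2$. If moreover $k=1$, then $W_2^2(\nu,\nu_{\pm\beta})\lesssim\beta^2/\mu$.*

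*Proof.* On $[-k,k]$ we have $\nu\le\varphi(\rho)/\sigma\le\frac14$. This gives the second claim. By Lemma E.1 it also gives
$$\nu([-k,k])\le2k^2\varphi(\rho)/\rho\le4k^2\mu e^{-k^2/2}\lesssim m.$$

For the transport bounds, symmetry lets us consider only $+\beta$. Put $J(t)=\beta\int_t^\infty\zeta\nu$. This function is even, and $0\le J(t)\le\beta\,\nu([|t|,\infty))$.

For $\theta\in[0,1]$, the distribution function of $\nu_{\theta\beta}$ is $F_\theta=F_0-\theta J$. Let $T_\theta=F_\theta^{-1}(\alpha)$, with $\alpha$ uniform on $(0,1)$. Then $T_\theta\sim\nu_{\theta\beta}$ and
$$\dot T_\theta=J(T_\theta)/\nu_{\theta\beta}(T_\theta)\ge0.$$

Let $t_0=r-\rho_0\sigma\in[k,2k]$ and $I=[-t_0,t_0]$. Write $T_1-T_0=D_I+D_{I^c}$, where $D_S=\int_0^1\dot T_\theta\mathbf 1\{T_\theta\in S\}\,d\theta$. Jensen's inequality and $\nu_{\theta\beta}\ge\nu/2$ give
$$\mathbb ED_S^2\le2\int_SJ^2/\nu.\tag{8}$$

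For the part outside $I$, substitute $t=r+\sigma y$ and apply Lemma E.1:
$$\mathbb ED_{I^c}^2\le4\beta^2\sigma^2\int_{-\rho_0}^\infty\frac{\bar\Phi(y)^2}{\varphi(y)}dy\lesssim\frac{\beta^2\sigma^2}{\rho_0^2\mu}\le\frac{2\beta^2}\mu.$$
The last step uses $\sigma^2/\rho_0^2=k^{-2}+\rho_0^{-2}$.

For the part inside $I$, monotonicity of $T_\theta$ gives $0\le D_I\le4k$. Also $\mathbb ED_I=\int_IJ\le2k\beta$. So $\mathbb ED_I^2\le8k^2\beta$. Since $\beta\le\mu$, this proves the first transport bound.

If $k=1$, then on $I$ we have $\nu\ge\nu(0)\gtrsim\varphi(\rho_0)/\rho_0\ge\mu$. So (8) gives $\mathbb ED_I^2\lesssim\beta^2/\mu$. ∎

**Lemma B.2** (Choice of parameters). *For every $A\ge1$ there are $c,C>0$ with the following property. If $\varepsilon\le1/200$, $a\ge C\varepsilon$ and $\beta=20\varepsilon$, then there exist $k,\rho_0\ge1$ with*
$$\beta\le\mu,\qquad k^2\le1+\lambda,\qquad W_2^2(\nu,\nu_{\pm\beta})\le a^2/A,\qquad m\le1/(A\mathsf N_c).$$

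*Proof.* Let $y=c_0\lambda$ for a small constant $c_0\le1$. Choose $k^2=\max\{1,y\}$ and $\mu=\beta/\min\{1,y\}$. If $C^2\ge200/c_0$, then $\mu\le0.1<\bar\Phi(1)$, so this defines $\rho_0\ge1$.

Whether $y\ge1$ or $y<1$, Lemma B.1 gives $W_2^2\lesssim\beta y=20c_0a^2$. This is at most $a^2/A$ for small $c_0$.

In both cases we also have $1/m\ge(e^{y/4}-1)/\beta$. Put $c=c_0/(160A)$. By convexity,
$$\frac1{Am}\ge\frac{2(e^{c\lambda}-1)}\varepsilon.$$
If $C^2\ge1/c$, then $(e^{c\lambda}-1)/\varepsilon\ge ca^2/\varepsilon^2\ge1$. The right side is then at least $\mathsf N_c$. ∎

### B.2 Score accuracy

**Theorem B.3.** *There are absolute constants $c,C>0$ such that the following holds in every dimension. Let $\varepsilon\le1/200$, $a\ge C\varepsilon$ and $b^2\ge\varepsilon^2/\mathsf N_c$. Then no algorithm achieves TV error $\varepsilon$ under Assumptions 2.1–2.3, even with complete knowledge of $p$ and $\hat s$.*

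*Proof.* It suffices to treat $d=1$, since we can append standard Gaussian coordinates. Apply Lemma B.2 with a large constant $A$. Take $p=\nu$ and $\hat s=-U'$, and consider the two targets $\nu$ and $\nu_\beta$.

Both targets have $L_0$-Lipschitz scores for an absolute constant $L_0\ge1$. Both satisfy $L_0W_2^2(p,q)\le a^2$. The estimate $\hat s$ is exact for $\nu$. For $\nu_\beta$, its squared error is
$$\int\frac{\beta^2(\zeta')^2}{1+\beta\zeta}\,\nu\lesssim\beta^2m,$$
which is at most $b^2$ for large $A$. So both targets are consistent with the same input.

However, $\mathsf{TV}(\nu,\nu_\beta)=\frac\beta2\int|\zeta|\nu\ge\beta/4=5\varepsilon$. No output law is within $\varepsilon$ of both. ∎

### B.3 Query complexity

**Theorem B.4.** *There are absolute constants $c,C>0$ such that the following holds. Let $\varepsilon\le1/200$, $a\ge C\varepsilon$ and $d\ge C(\lambda+\log^3(1/\varepsilon))$. Then every $\varepsilon$-accurate algorithm has cost $N>\mathsf N_c$. This holds even for $C^\infty$ potentials.*

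*Proof.* Apply Lemma B.2 with a large constant $A$. Suppose $N\le\mathsf N_c$, so that $Nm\le1/A$. We work with points $(x,w)\in\mathbb R^d\times\mathbb R$; the extra coordinate only affects $C$.

Put $\delta=\varepsilon m$ and $\Lambda=k^2+\ln(1/\varepsilon)$. Since $\mu\ge\varepsilon$, we have $\rho_0^2\le2\ln(1/\varepsilon)$. It follows that
$$\rho^2+\ln(1/\delta)\lesssim\Lambda,\qquad\sigma^4\Lambda\lesssim k^2+\ln^3(1/\varepsilon).$$
The hypothesis on $d$ therefore gives
$$\sqrt d\ge C'\sigma^2\sqrt\Lambda,\tag{9}$$
where $C'$ can be made arbitrarily large by increasing $C$.

**An idealized instance.** Partition $\mathbb R$ into $\lceil4N^2/\varepsilon\rceil$ intervals of equal standard Gaussian mass. For a scale $D\ge1$, let $j(w)$ be the index of the interval containing $w/D$. We call $j(w)$ the *cell* of the point.

Give each cell an independent uniform unit vector $u_j$ and an independent uniform sign $\xi_j$. Write $t=\langle x,u_{j(w)}\rangle-r$. Define
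$$\psi(y)=U(y-r)-\frac{y^2}{2\sigma^2},\qquad V_0=\frac{\|x\|^2}{2\sigma^2}+\frac{w^2}{2D^2},\qquad\bar V=V_0+\psi(\langle x,u_{j(w)}\rangle).$$
The function $\psi$ vanishes for $y\le\rho\sigma$. Its second derivative is $-1-\sigma^{-2}$ on $(r-k,r+k)$ and zero elsewhere. So $\psi$ is nonincreasing, with $|\psi''|\le2$, $|\psi'|\le4k$ and $|\psi(y)|\le4k|y|$.

Under $\bar q\propto e^{-\bar V}$, the cell is uniform. Given $w$, we have $t\sim\nu$, and the component of $x$ orthogonal to $u_{j(w)}$ is an independent Gaussian of variance $\sigma^2$ per coordinate.

Let $\mathcal T$ act on $t$ in cell $j$ by the monotone map from $\nu$ to $\nu_{\xi_j\beta}$, leaving the other coordinates fixed. Then
$$\bar p:=\mathcal T_\#\bar q=\big(1+\beta\xi_{j(w)}\zeta(t)\big)\bar q.\tag{10}$$

**The actual instance.** We now smooth $\bar V$ and hide the wells from distant queries. Put $\Delta=\sqrt d/(8\sigma)$ and $R_0=\sigma\sqrt d+2\Delta$. Choose smooth functions as follows.

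- $\omega_1:\mathbb R^d\to[0,1]$ equals $1$ for $\|x\|\le R_0-\Delta$ and $0$ for $\|x\|\ge R_0$. It satisfies $\|\nabla^i\omega_1\|\lesssim\Delta^{-i}$ for $i=1,2$.
- $\omega_2:\mathbb R\to[0,1]$ has bounded derivatives and vanishes near the endpoints of the intervals. It equals $1$ on a set of Gaussian mass at least $1-\delta/3$.
- $\tilde\psi$ is a smooth average of translates $\psi(\cdot-\tau)$ over small $\tau\ge0$, with $\psi\le\tilde\psi\le\min\{0,\psi+\delta/3\}$. It obeys the same bounds as $\psi$ and vanishes for $y\le\rho\sigma$.

Define
$$V=V_0+\omega_1(x)\,\omega_2(w/D)\,\tilde\psi(\langle x,u_{j(w)}\rangle),\qquad q\propto e^{-V},\qquad p=\mathcal T_\#q.$$
Take $D$ so large that the Hessian terms involving derivatives of $\omega_2$ have norm at most $1$. The remaining terms have norm
$$O\big(1+k/\Delta+kR_0/\Delta^2\big)=O\big(1+\rho\sigma^2/\sqrt d\big)=O(1)$$
by (9). So $\nabla V$ is $L_0$-Lipschitz for an absolute constant $L_0$.

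Under $\bar q$, Gaussian tail bounds give $\|x\|\le\sigma\sqrt d+2r+2\sigma y$ with probability at least $1-2e^{-y^2/2}$. Since $r\le2\rho\sigma$, (9) implies that $\omega_1=1$ with probability at least $1-\delta/3$. Therefore
$$V\ge\bar V,\qquad\int e^{-V}\ge(1-\delta)\int e^{-\bar V}.$$
It follows that $\bar q\ge(1-\delta)q$. Hence $\mathsf{TV}(p,\bar p)\le\mathsf{TV}(q,\bar q)\le\delta$, and
$$L_0W_2^2(p,q)\le2L_0W_2^2(\nu,\nu_\beta)\le a^2$$
for large $A$. Every realization of the instance is thus admissible.

**Queries rarely find a well.** Outside the set
$$\mathcal H=\{\|x\|\le R_0,\ \langle x,u_{j(w)}\rangle\ge\rho\sigma\},$$
the oracle answers as it would for $V_0$. Let $\rho'=\rho/(1+1/(4\sigma^2))$. Then $(\rho')^2\ge\rho^2-k^2/2=\rho_0^2+k^2/2$. By Lemma E.1, a fixed point lies in $\mathcal H$ with probability
$$O(\bar\Phi(\rho'))=O(m)\tag{11}$$
over the direction of its cell.

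From now on, draw the $N$ samples from $\bar p$, conditioned to lie in distinct cells. This changes the experiment by at most $N\delta+\varepsilon/4\le\varepsilon/2$ in TV.

Call a cell *open* if it contains a sample with $t\ge1$, and *closed* otherwise. Let $E$ be the event that some query or the output lies in $\mathcal H$ and in a closed cell. We claim that $\mathbb P(E)\le0.05$.

Condition on the signs, the $w$-coordinates of the samples, and the set of open cells. Also condition on the samples and directions in the open cells. The directions of the closed cells remain independent and uniform.

A sample in a closed cell has $t\ge-k$ with probability $O(m)$, by Lemma B.1. Given $t<-k$, its $x$-coordinate is $\mathcal N(0,\sigma^2I)$ conditioned on an event of probability $1-\bar\Phi(\rho)\ge1-m$. At a total TV cost of $O(Nm)$, we may therefore replace these $x$-coordinates by Gaussians independent of the directions.

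Now answer all queries in closed cells using $V_0$. The queries and the output of this run are independent of the closed directions. The run agrees with the true one until $E$ occurs. By (11) and a union bound, $\mathbb P(E)\lesssim Nm\le1/A$. This proves the claim for large $A$.

**The output inherits the bias.** Let $\mathcal B=\{\|x\|\le R_0,\ t>0\}\subseteq\mathcal H$, and define the test function $\Psi=\xi_{j(w)}\mathbf 1_{\mathcal B}$.

The target does not depend on the signs, so $\mathbb E_q\Psi$ averages to zero over instances. Also $q(\mathcal B)\ge\frac12-2\delta$. Accuracy, together with the $\varepsilon/2$ change in the experiment, shows that the output $O$ satisfies
$$\mathbb E\Psi(O)\le3\varepsilon,\qquad\mathbb P(O\in\mathcal B)\ge0.4.$$

Condition on all directions, all samples and the algorithm's randomness. These determine $O$. By (10) and Bayes' rule, the conditional mean of $\xi_j$ is $\beta\zeta(t)$ if cell $j$ contains a sample with coordinate $t$. It is zero if the cell contains no sample. In particular, it equals $\beta$ in open cells and is at least $-\beta$ in closed cells. Therefore
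$$\mathbb E\Psi(O)\ge\beta\big(\mathbb P(O\in\mathcal B)-2\mathbb P(E)\big)\ge0.3\beta=6\varepsilon,$$
a contradiction. ∎

## C Parallel algorithm and lower bound

### C.1 Picard iteration

**Theorem C.1.** *Under the hypotheses of Theorem A.3, TV error $6\varepsilon$ is achievable in $O(\mathsf N_3+\log(d/\varepsilon))$ rounds, each with $n/h$ evaluations of $\hat s$.*

*Proof.* Draw all velocities and Brownian increments of Algorithm 1 in advance. Its position on $[0,n]$ solves
$$x_t=x_0+Z_t+\int_0^t\Gamma(t,u)\,\hat s(x_{u^-})\,du,\qquad\Gamma(t,u)=1-e^{-(\min\{t,\lceil u\rceil\}-u)}\in[0,1].$$
Here $Z$ is the displacement when the score is zero. Its velocity is standard Gaussian at all times, so $\|Z_t\|_{L^2}\le n\sqrt d$.

Set $x^{(0)}=x_0+Z$, and define $x^{(i)}$ by substituting $x^{(i-1)}$ into the right side. Each iteration takes one round. We return $x_n^{(R)}$.

We have $\|\hat s(x_t^{(0)})\|_{L^2}\le a+b+(n+1)\sqrt d$. Since $a^2\le n$ and $b\le1$, this is at most $4n\sqrt d$. By induction and Lipschitzness,
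$$\|x_t^{(i)}-x_t^{(i-1)}\|_{L^2}\le4n\sqrt d\;t^i/i!.$$

The process $x^{(R)}$ follows the dynamics of Algorithm 1 with the force $\hat s(x^{(R-1)}_{t^-})$ in place of $\hat s(x^{(R)}_{t^-})$. Both forces are adapted and constant on grid intervals. Apply the Gaussian shift formula on each interval, followed by the chain rule. The KL divergence of the output from that of Algorithm 1 is at most
$$\frac14\int_0^n\mathbb E\|x^{(R)}_{t^-}-x^{(R-1)}_{t^-}\|^2dt\le4n^3d\,(n^R/R!)^2.$$
For $R\ge e^2n$, this is at most $4n^3d\,e^{-2R}$. So some $R=O(n+\log(d/\varepsilon))$ makes it at most $\varepsilon^2$. Pinsker's inequality and Theorem A.3 finish the proof. ∎

### C.2 Lower bound on rounds

**Theorem C.2.** *There are absolute constants $c,C>0$ such that the following holds. Let $\varepsilon\le1/200$, $1\le R\le N$ and $d\ge C\log(N/\varepsilon)$. Every $\varepsilon$-accurate algorithm of cost $N$ that uses $R$ rounds satisfies*
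$$R\ge\frac{c\,a^2}{\varepsilon^2\log^2(N/\varepsilon)}.$$

*Proof.* By appending standard Gaussian coordinates, we may assume $d=\lceil C\log(N/\varepsilon)\rceil$. Set
$$\beta=20\varepsilon,\qquad\ell=\lceil16\sqrt R\rceil,\qquad M=\lceil1000N^2/\varepsilon\rceil.$$
Fix a set $\mathcal C$ of $\lceil100N\ell M/\varepsilon\rceil$ unit vectors whose pairwise inner products are at most $1/100$ in absolute value. For large $C$, random sign vectors show that such a set exists. We call its elements *labels*.

**The instance.** Form a $4$-regular multigraph on $\mathbb Z_\ell\times[M]$ by joining each pair of consecutive layers with two independent uniform perfect matchings. Assign distinct labels to the vertices uniformly at random.

Let $\rho=\sqrt{Ad}$, where $A$ is an absolute constant with $A/800\ge3+\frac12\ln A$. Draw an edge with labels $u,u'$ as the segment $[\rho u,\rho u']$. Let $\pi$ be the law of a uniform point on a uniform edge. Let $\pi'$ reweight the edges between layers $i$ and $i+1$ by $1+\beta\cos(2\pi i/\ell)$.

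Write $\gamma_v$ for the density of $\mathcal N(0,vI)$. Let $\omega:\mathbb R^d\to[0,1]$ be a smooth cutoff that equals $1$ for $\|z\|\le\rho/20$ and $0$ for $\|z\|\ge\rho/10$, with first two derivatives $O(1)$. Put $\kappa=\omega\gamma_1$, and define
$$f=e^{-d}\gamma_A+\kappa*\pi,\qquad V=-\ln f,\qquad q\propto f,\qquad p\propto e^{-d}\gamma_A+\kappa*\pi'.$$
Since $\int\kappa\ge\frac12$, the background $\gamma_A$ has weight at most $2e^{-d}\le\varepsilon$. This weight is the same in $p$ and $q$.

**Smoothness.** If $\|x\|\le2\rho$ and $\|z\|\ge\rho/20$, the choice of $A$ gives $\gamma_1(z)\le e^{-d}\gamma_A(x)$. So for $\|x\|\le2\rho$, every $z$, and $i=1,2$,
$$\|\nabla^i\kappa(z)\|\lesssim\rho^i\big(\kappa(z)+e^{-d}\gamma_A(x)\big).$$
Thus $\|\nabla^if\|\lesssim\rho^if$ on this ball. Outside it, $f=e^{-d}\gamma_A$. We may therefore take $L=O(\rho^2)$.

**Wasserstein error.** Start at a uniform vertex of layer $0$ and take $\ell$ uniform upward steps. This gives a curve parametrized by height in $[0,\ell]$, with speed at most $2\rho$. Its edge above each layer is uniform among the edges above that layer.

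A point of this curve at an independent uniform height has law $\pi$. A point at a correspondingly reweighted height has law $\pi'$. The two distribution functions of the height differ by at most $\beta$, so the heights can be coupled within $\beta\ell$. Hence $W_2(p,q)\le2\rho\beta\ell$, and
$$\sqrt L\,W_2(p,q)\lesssim\varepsilon\sqrt R\,\log(N/\varepsilon).$$
If the claimed bound fails for a small enough $c$, every realization of the instance is admissible. We show that the algorithm cannot then be $\varepsilon$-accurate.

**Reduction to graph exploration.** Let $u(x)$ be the label maximizing $\langle x,u\rangle$, with ties broken in a fixed order. Suppose $x$ is within $\rho/10$ of an edge. One endpoint label has inner product at least $0.39\rho$ with $x$, while every label that is not an endpoint has inner product at most $0.11\rho$. So $u(x)$ is an endpoint.

A query at $x$ can therefore be answered by one *neighbor query* at $u(x)$. Such a query returns the unordered multiset of the four neighboring labels, or reports that the label is unused. Likewise, a sample from $p$ can be generated from the unordered labels of an edge drawn with the weights of $\pi'$. We give the algorithm this graph information instead.

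Reveal the matchings and labels only as they are needed. Treat the output $O$ as a final check of whether $u(O)$ is used. In each round, first process the labels that were unseen when the round began. Declare *failure* if one of these labels is used, or if a newly revealed endpoint coincides with an earlier vertex.

Before failure, at most $5N$ vertices are revealed. The failure probability is therefore at most
$$\frac{(N+1)\ell M}{|\mathcal C|-7N}+\frac{25N^2}{M-5N}\le\frac\varepsilon2.$$

Until failure, the process can be coupled with the following *ideal experiment*. Each sample is the root edge of its own $4$-regular tree. The lower layers of the root edges are independent, with law $(1+\beta\cos(2\pi i/\ell))/\ell$. Unseen labels are reported unused, and new vertices receive fresh uniformly random labels.

In the ideal experiment, the algorithm's view is independent of the root layers and of the up/down orientations of the edges. Every vertex it sees is within $R$ steps of a root edge.

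**The output inherits the bias.** Let $\Psi(x)=\cos(2\pi i/\ell)$ if $u(x)$ labels a vertex in layer $i$, and let $\Psi(x)=0$ if $u(x)$ is unused.

Rotating the layer indices preserves the law of the labeled graph and does not change $q$. So $\mathbb E_q\Psi$ averages to zero over instances. By accuracy and the coupling, in the ideal experiment
$$\mathbb E\Psi(O)\le3\varepsilon,\qquad\mathbb P\big(u(O)\text{ is a seen vertex}\big)\ge0.9.$$

Condition on a view and an output for which $u(O)$ is a seen vertex, at depth $j\le R$. Its layer is $i_0+S$, where $i_0$ is the lower layer of its root edge and
$$S=\tfrac12+\tfrac12\xi_0+\xi_1+\dots+\xi_j.$$
Here $\xi_0$ is a uniform sign recording which end of the root edge the path leaves from, and $\xi_1,\dots,\xi_j$ are the directions of its steps.

Two of the three children of a vertex continue in the previous direction. Hence $\mathbb E\xi_i\xi_{i'}=3^{-|i-i'|}$, and
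$$\mathbb ES^2\le\tfrac14+2(R+1)\le5R.$$
Since $i_0$ is independent of $S$,
$$\mathbb E\cos\frac{2\pi(i_0+S)}\ell=\frac\beta2\,\mathbb E\cos\frac{2\pi S}\ell\ge\frac\beta2\Big(1-\frac{10\pi^2R}{\ell^2}\Big)\ge\frac\beta4.$$
Thus $\mathbb E\Psi(O)\ge0.9\beta/4=4.5\varepsilon$, a contradiction. ∎

When $a^2\le\varepsilon$, we have $\mathsf N_3,\mathsf N_6=\Theta(1+a^2/\varepsilon^2)$. Theorems C.1 and C.2 then give Theorem 1.3.

## D Correctors with large steps

Both results in this appendix use the resampling steps of Section A.4.

**Theorem D.1** (Arbitrary distributions on the hypercube). *Let $p$ and $q$ be distributions on $\{0,1\}^d$, let $1\le r\le d$, and let $0<\varepsilon\le1$. Suppose that under some coupling, the Hamming distance exceeds $r$ with probability at most $\varepsilon$. Given one sample from $p$, one can sample within TV distance $5\varepsilon$ of $q$ using $O((ed/r)^{7r}\varepsilon^{-6})$ evaluations of unnormalized weights for $q$.*

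*Proof.* Put $B=ed/r$ and $n=\lceil B^{2r}/\varepsilon^2\rceil$. Let $Q$ flip each bit independently with probability $B^{-2}$. For points within distance $r$, the likelihood ratio of $Q_x$ to $Q_y$ is at most $B^{2r}$. So $\chi^2(Q_x\|Q_y)\le\varepsilon^2n$.

Let $j=\lceil\log_B(2n^2)\rceil\ge r$. Approximate the posterior given $z$ by conditioning it on the Hamming ball of radius $j$ around $z$. If this ball has zero weight, return $z$. The average TV error is at most
$$\mathbb P\big(\mathrm{Bin}(d,B^{-2})\ge j\big)\le\Big(\frac{ed}{jB^2}\Big)^j\le B^{-j}\le\frac1{2n^2}.$$
By (7), $\eta^2\le1/n\le\varepsilon^2$, and so (5) holds.

The ball has at most $B^j\le2n^2B$ points. Enumerating it in each of the $n$ steps gives the stated cost. ∎

If the Hamming–Wasserstein distance is at most $\delta d$, with $1/d\le\delta=o(1)$, take $\varepsilon=\sqrt\delta$ and $r=\sqrt\delta\,d$. The cost is then $2^{o(d)}$, which completes the proof of Theorem 1.4.

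The next result shows that the restriction $d\gtrsim\lambda$ in Theorem B.4 cannot be dropped.

**Theorem D.2** (Large errors in $\mathbb R^d$). *Under Assumptions 2.1 and 2.3, and for $0<\varepsilon\le1$, TV error $5\varepsilon$ is achievable with $(C+C\lambda/d)^{d/2}\,\mathrm{poly}(1/\varepsilon)$ exact queries, where $C$ is an absolute constant.*

*Proof.* Take $Q_x=\mathcal N(x,\sigma^2I)$ with $\sigma^2=\max\{1,\lambda/d\}$, and let $n=\lceil e^d/\varepsilon^2\rceil$. On $G=\{\|X-Y\|^2\le\lambda\}$, we have $\chi^2(Q_X\|Q_Y)\le e^d\le\varepsilon^2n$.

Put $\varrho=\sqrt d+\sqrt{2\ln(4n^2)}$. Restricting the posterior to the ball of radius $\sigma\varrho$ around $z$ has average TV error at most $1/(4n^2)$.

Partition this ball into at most $(3\sigma)^d$ cells, each within distance $\varrho$ of a center. Query the centers. On each cell, the linearization of $V$ at the center has error at most $\varrho^2/2$.

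Use the resulting approximation of the posterior as a rejection sampling proposal. Each trial costs one query and succeeds with probability at least $e^{-\varrho^2}$. After $\lceil e^{\varrho^2}\ln(4n^2)\rceil$ trials, the failure probability is at most $1/(4n^2)$.

By (7), $\eta^2\le1/n\le\varepsilon^2$, and so (5) holds. Since $\varrho^2=O(d+\log(1/\varepsilon))$, the total cost is $O(\sigma)^d\,\mathrm{poly}(1/\varepsilon)$. ∎

## E Helper lemmas

**Lemma E.1.** *Let $g\sim\mathcal N(0,I_d)$ and $u=g/\|g\|$.*

1. *For $y\ge1$, $\varphi(y)/(2y)\le\bar\Phi(y)\le\varphi(y)/y$. For $y\ge0$, $\mathbb P(\|g\|\ge\sqrt d+y)\le e^{-y^2/2}$.*
2. *The function $e^{y^2/2}\bar\Phi(y)$ is decreasing.*
3. *For $y\ge1$, $\int_{-y}^\infty\bar\Phi^2/\varphi\lesssim1/(y^2\bar\Phi(y))$.*
4. *For $y\ge0$, $\mathbb P(\sqrt d\,u_1\ge y)\lesssim\bar\Phi(y)$.*

*Proof.* Part 1 consists of the Mills ratio bounds and Gaussian concentration. Part 2 follows from
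$$e^{y^2/2}\bar\Phi(y)=(2\pi)^{-1/2}\int_0^\infty e^{-vy-v^2/2}\,dv.$$

For part 3, the integral over $[0,\infty)$ is a finite constant, and $y^2\bar\Phi(y)\le1$. The integral over $[-y,0]$ is at most
$$\sqrt{2\pi}\int_0^ye^{vy/2}\,dv\le\frac2{y\varphi(y)}\le\frac2{y^2\bar\Phi(y)}.$$

For part 4, independence of $\|g\|$ and $u$ gives $\bar\Phi(y)\ge\mathbb P(\|g\|^2\ge d)\,\mathbb P(\sqrt d\,u_1\ge y)$. The first factor is positive for every $d$ and tends to $\frac12$, so it is bounded below by an absolute constant. ∎
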